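\documentclass[a4paper,11pt,leqno]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark.}}{\hfill$\diamond$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\En}{\mathcal E}
\newcommand{\Fock}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dirac}[1]{\delta_{[#1]}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[A Free Boundary in Particle Methods for Burgers Equation]
{A Hidden Free Boundary in Gaussian Particle Methods for Optimal Control of Burgers Equation}
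\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marburger and Pinnau discretise a control problem for the viscous Burgers equation on $\R$ by moving Gaussians of width $\eps$, seeded with spacing $h$ on a bounded interval. We determine which problem their Galerkin scheme solves in the limit. For the scaling $\eps^2=\kappa h$ it is a free boundary problem. The state vanishes beyond two moving walls, which lie outside the particle cloud. They are the tips of the planar quadrature domain obtained by injecting fluid of area $\pi\eps^2$ at every particle. We show that this problem is well posed, derive an error estimate which is uniform in $\kappa$, and prove subsequential convergence of the optimal controls. The limits $\kappa=0$ and $\kappa=\infty$ give the Dirichlet problem on the seeded interval and the problem on $\R$.
\end{abstract}

\maketitle

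\noindent{\bf Subject (MSC).} 65M60, 76M28, 49M25, 35R35, 30H20

\section{Introduction}
Particle methods are attractive on unbounded domains because they seem to need no artificial boundary. Particles are placed where the data are, and afterwards they follow the flow. A viscous solution, however, spreads over the whole line at once, and the particles do not. One may therefore ask what boundary condition such a method imposes, and where.

We study this question for the problem treated by Marburger and Pinnau \cite{MP}: minimise
\[
 J(y,u):=\tfrac12\|y(T)-y_d\|_{L^2(\R)}^2+\tfrac\sigma2\|u\|_{H^1(0,T)}^2
\]
over $u\in U_{ad}:=\{u\in H^1(0,T)\,|\,u_l\le u\le u_u\}$, subject to
\begin{equation}\label{equ:state}
 \partial_ty+y\partial_xy-\nu\partial_{xx}y=f:=\chi_c(x)u(t)\quad\text{in }\R\times(0,T),\qquad y(0)=y_0 .
\end{equation}
Here $\nu,\sigma,T>0$, $u_l\le u_u$ are finite, $\chi_c\in C_0^\infty(\R)$ and $y_d\in L^2(\R)$. We assume that $y_0$ is Lipschitz continuous with support in $[a,b]$, and set $L:=b-a>0$.

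\begin{Definition}\label{def:scheme}
Let $\delta_\eps(x):=(\sqrt\pi\eps)^{-1}\exp(-x^2/\eps^2)$, $h:=L/N$ and $X_i:=a+(i-\frac12)h$. The particle solution is
\[
 y_h(x,t)=\sum_{i=1}^N\alpha_i(t)\delta_\eps(x-\Phi_i(t)),\qquad
 \dot\Phi_i=y_h(\Phi_i,t),\qquad\Phi_i(0)=X_i,
\]
where the residual $R_h:=\partial_ty_h+y_h\partial_xy_h-\nu\partial_{xx}y_h-f$ is $L^2(\R)$-orthogonal to the span $V_h(t)$ of the functions $\delta_\eps(\cdot-\Phi_i(t))$, and $y_h(0)$ is the orthogonal projection of $y_0$ onto $V_h(0)$.
\end{Definition}

This is the implementation described in \cite[Sections 4 and 5]{MP}, where it is run with $\eps=h^{1/2}$, among other choices.

The classical theory of particle approximation \cite{Raviart} gives errors of the form $\eps^2+h^m/\eps^{m+1}$ when the particles cover the region of interest. The same bound is stated for \eqref{equ:state} in \cite[Theorem 4.4]{MP}, under the assumption that $y_h$ satisfies the weak formulation for all test functions in $H^1(\R)$. On bounded domains, Adcock, Huybrechs and Piret \cite{AHP} analyse Gaussian approximation for all scalings $\eps\sim h^\beta$, $0<\beta\le1$, with fixed centres extending beyond the domain. Platte and Driscoll \cite{PD} study Gaussian interpolation by potential theory.

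Gaussians can also approximate far away from their centres. For a fixed width, translates with centres in any interval span a dense subspace of $L^2(\R)$, cf.\ \cite{CB}. So the artificial boundary need not be at the outermost particle.

In this paper we locate it. Regard $\R$ as the real axis of $\CC$, inject fluid of area $\pi\eps^2$ at each particle, and let it spread as in a Hele-Shaw cell. We prove that the scheme approximates Burgers equation with homogeneous Dirichlet conditions at the two real tips of the wet region (Theorem \ref{thm:main}). In particular, for $\eps=h^\beta$ the limit of $y_h$ solves
\begin{itemize}
 \item the equation on $\R$, if $0<\beta<\frac12$;
 \item a nonlocal free boundary problem, if $\beta=\frac12$;
 \item the Dirichlet problem on $(a,b)$, if $\frac12<\beta<1$.
\end{itemize}
The optimal controls behave accordingly. Hence the bound of \cite{MP} does not carry over to Definition \ref{def:scheme} for $\beta\ge\frac12$. To our knowledge, neither the free boundary problem nor the monotonicity of the tips on which its analysis rests (Theorem \ref{thm:walls}) has appeared before.

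Two ideas are borrowed from complex analysis. Spans of shifted Gaussians can be studied through zero sets in Fock space, see e.g.\ \cite{Ascensi}. Holomorphic functions with many prescribed zeros are exponentially small on a region given by an obstacle problem. This is the forbidden region of partial Bergman kernels \cite{Berman,RS,HW}; see \cite{HM} for the link between such obstacle problems and Hele-Shaw flow, and \cite{LRY} for the related screening regions of point configurations. Theorem \ref{thm:local} is a non-asymptotic form of this principle for arbitrary real centres.

We first construct the free boundary problem. Next we describe the spaces $V_h(t)$. Then we prove convergence of states and controls, and finally we compute the initial walls and the error which they cause.

We write $H:=L^2(\R)$, $V:=H^1(\R)$, $L^2(V):=L^2(0,T;V)$ and so on, and
\[
 \|y\|_\En:=\|y\|_{L^\infty(H)}+\|y\|_{L^2(V)} .
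\]
The supremum norm is $\|\cdot\|_\infty$, and $\dirac p$ is the unit mass at $p$. Points of $\CC$ are $z=x+i\eta$, and $E(z):=-\frac1{2\pi}\log|z|$. Constants $c,C>0$ depend on the data above, but never on $h$, $\eps$, $\kappa$ or $u\in U_{ad}$. We set $B:=\|y_0\|_\infty+T\sup_{u}\|f\|_\infty$, so that $|y|\le B$.

\section{Optimal Control Problem with Free Walls}
Let $\mu\ne0$ be a finite positive measure with compact support in $\R\subset\CC$. We call $v:\CC\to[0,\infty]$ \emph{admissible} for $\mu$ if $v-|z|^2/4$ is superharmonic and $\Delta v\le1-\mu$ in distributions. We use the following facts on partial balayage \cite{Sakai,GS,GSj}. There is a smallest admissible function $w$. The set $\Omega:=\{w>0\}$ is open and bounded. Since $\mu$ is singular with respect to area,
\begin{equation}\label{equ:balayage}
 \Delta w=\one_\Omega-\mu .
\end{equation}
Consequently $w=E*(\mu-\one_\Omega)$, the area of $\Omega$ is $\mu(\R)$, $\supp\mu\subset\overline\Omega$, and $w$ is continuous off $\supp\mu$. The set $\Omega$ is the \emph{quadrature domain} of $\mu$; it need not be connected. For a point mass it is a disc centred at that point.

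\begin{Lemma}\label{lem:w}
Let $r:=\sup\re\Omega$.
\begin{itemize}
 \item[(i)] $w(x+i\eta)$ is even in $\eta$ and nonincreasing in $|\eta|$.
 \item[(ii)] $r\le x+\sqrt{2w(x)}$ for $x>\max\supp\mu$, and symmetrically on the left.
 \item[(iii)] $w(x)\ge\frac1{2\pi}\mu([x-\rho,x+\rho])-2\rho^2$ for $x\in\R$ and $\rho>0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $U$ be an open half-plane whose closure misses $\supp\mu$. If $v\ge0$, $v-|z|^2/4$ is superharmonic and $v\ge w$ on $\partial U$, then $v\ge w$ in $U$. Indeed, $w-v$ is subharmonic in $U\cap\Omega$, upper semicontinuous on its closure, and nonpositive on its boundary.

Evenness follows from minimality. For the rest of (i) take $U=\{\eta>\eta_0\}$ with $\eta_0>0$, and let $v$ be the reflection of $w$ in $\partial U$, as in \cite{GS}. For (ii) take $U=\{\re z>x\}$ and $v=\frac12(x+\sqrt{2w(x)}-\re z)_+^2$, which dominates $w$ on $\partial U$ by (i). Finally, Jensen's formula and $w\ge0$ give
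\[
 w(x)\ge\frac1{2\pi}\int_{|z-x|<R}\log\frac R{|z-x|}\,d\mu(z)-\frac{R^2}4 ,
\]
and $R=e\rho$ yields (iii).
\end{proof}

\begin{Definition}
Let $0<\kappa<\infty$ and let $\Psi:[a,b]\to\R$ be bounded and measurable. Let $\Omega$ be the quadrature domain of the image of the measure $\pi\kappa\,dX$ under $\Psi$. The walls of $\Psi$ are
\[
 \ell_\kappa(\Psi):=\inf\re\Omega,\qquad r_\kappa(\Psi):=\sup\re\Omega .
\]
\end{Definition}

The next theorem says that the walls move no faster than the fastest particle.

\begin{Theorem}\label{thm:walls}
If $\Psi\le\tilde\Psi$, then $r_\kappa(\Psi)\le r_\kappa(\tilde\Psi)$. For all $\Psi$ and $\tilde\Psi$,
\begin{equation}\label{equ:wallLip}
 |r_\kappa(\Psi)-r_\kappa(\tilde\Psi)|\le\|\Psi-\tilde\Psi\|_\infty .
\end{equation}
The same holds for $\ell_\kappa$. Moreover,
\begin{equation}\label{equ:wallSize}
 r_\kappa(\Psi)-\sqrt{\kappa L}\quad\text{and}\quad\ell_\kappa(\Psi)+\sqrt{\kappa L}\quad\text{lie in }[\inf\Psi,\sup\Psi].
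\end{equation}
\end{Theorem}
\begin{proof}
By symmetry we only treat the right wall.

\emph{Step 1: moving one atom.} Let $\mu$ and $\tilde\mu=\mu-m\dirac p+m\dirac q$ be positive and finitely supported, with $m>0$ and $p<q$. Suppose that $\tilde r<r$. The difference $\tilde w-w$ extends across the common atoms to the continuous function
\[
 D:=m\big(E(\cdot-q)-E(\cdot-p)\big)-E*(\one_{\tilde\Omega}-\one_\Omega):\ \CC\to[-\infty,\infty],
\]
which is even in $\eta$ and has compact support. The open set $\{D>0\}$ lies in $\tilde\Omega$, so that $\Delta D=1-\one_\Omega\ge0$ on it away from $q$. By the maximum principle each of its components contains $q$. Hence it is connected. Likewise $\{D<0\}$ is connected and contains $p$.

By Lemma \ref{lem:w}(i) there is a real point $s\in\Omega$ with $s>\tilde r>q$, and then $D(s)<0$. Join $p$ to $s$ by a path in $\{D<0\}$. After folding by $x+i\eta\mapsto x+i|\eta|$, this path lies in the closed upper half-plane.

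Suppose there is a point $z\in\tilde\Omega\setminus\Omega$, say with $\im z\ge0$. Then $D(z)>0$. Join $q$ to $z$ by a folded path in $\{D>0\}$, and continue vertically upwards to infinity. The vertical ray avoids $\Omega$ by Lemma \ref{lem:w}(i), so $D\ge0$ on all of this second path. As $p<q<s$, the two paths meet, which is impossible.

Thus $\tilde\Omega\subset\Omega$. The areas are equal, so $D=m(E(\cdot-q)-E(\cdot-p))$. This function does not have compact support, a contradiction. Moving one atom at a time, we obtain monotonicity for functions with finitely many values.

\emph{Step 2: continuity.} Let $\|\Psi-\tilde\Psi\|_\infty\le d$, with measures $\mu$ and $\tilde\mu$. Let $\varsigma_\rho$ be the uniform probability measure on $|z|=\rho$. The function $E_\rho:=E*\varsigma_\rho=\min(E,E(\rho))$ has Lipschitz constant $1/(2\pi\rho)$, so $|E_\rho*(\mu-\tilde\mu)|\le\kappa Ld/(2\rho)$. It follows that
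\[
 w*\varsigma_\rho-E_\rho*\mu+E*\tilde\mu+\kappa Ld/(2\rho)
\]
is admissible for $\tilde\mu$. Therefore
\[
 \tilde w(z)\le w(z)+\rho^2/4+\kappa Ld/\rho\qquad\text{if }\dist(z,\supp\tilde\mu)\ge\rho .
\]
The roles of $\Psi$ and $\tilde\Psi$ can be exchanged. So if $\Psi_n\to\Psi$ uniformly, then $w_n\to w$ pointwise off $\supp\mu$. The nonreal points of $\Omega$ give $\liminf r_n\ge r$. Lemma \ref{lem:w}(ii), applied to $w_n$ at any $x>r$, gives $\limsup r_n\le r$.

\emph{Step 3.} Monotonicity follows by approximating $\Psi$ with $\lfloor n\Psi\rfloor/n$, and $\tilde\Psi$ likewise. Since $r_\kappa(\Psi+d)=r_\kappa(\Psi)+d$ for constant $d$, monotonicity implies \eqref{equ:wallLip}, as in \cite{CT}. Comparison with constant functions, whose quadrature domains are discs of radius $\sqrt{\kappa L}$, gives \eqref{equ:wallSize}.
\end{proof}

Next we consider Burgers equation between given walls. Let $0<\tau\le T$. We call $I(t)=(\ell(t),r(t))$, $t\in[0,\tau]$, a \emph{moving interval of class $M$} if $\ell<r$ are Lipschitz continuous, $I(0)\supset(a,b)$, and $\dot\ell$, $\dot r$ have norm at most $M$ in $L^4(0,\tau)$. We denote by $Y=Y^I$ the solution of
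\[
 \partial_tY+Y\partial_xY-\nu\partial_{xx}Y=f\ \text{ in }I(t),\qquad Y=0\ \text{ outside }I(t),\qquad Y(0)=y_0 .
\]
After the affine map of $I(t)$ onto $(0,1)$, this is a uniformly parabolic semilinear problem with bounded coefficients. It has a unique local solution in $H^1(L^2)\cap L^2(H^2\cap H^1_0)$, which is global by part (i) of the next lemma. For such solutions the comparison principle holds, by testing with a positive part. On the whole line we have
\begin{equation}\label{equ:Gamma}
\begin{gathered}
 \partial_tY+Y\partial_xY-\nu\partial_{xx}Y=f+\Gamma,\\
 \Gamma:=-f\one_{\R\setminus I}+\nu\,\partial_xY(r-)\,\dirac r-\nu\,\partial_xY(\ell+)\,\dirac\ell .
\end{gathered}
\end{equation}
With $m(t):=\|\partial_xY(t)\|_\infty$, the measure $\Gamma(t)$ is supported in $\R\setminus I(t)$ and has total variation at most $C(1+m(t))$.

\begin{Lemma}\label{lem:moving}
Let $I$, $\tilde I$ be of class $M$, with solutions $Y$, $\tilde Y$. The following holds with constants which may depend on $M$, but not on $\tau$ or on the lengths of the intervals.
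\begin{itemize}
 \item[(i)] $|Y|\le B$ and $\|Y\|_{L^\infty(V)}+\|\partial_{xx}Y\|_{L^2(L^2(I(t)))}+\|m\|_{L^2(0,\tau)}\le C$.
 \item[(ii)] $|Y(x,t)|\le C\dist(x,\R\setminus I(t))$.
 \item[(iii)] If $|\ell-\tilde\ell|,|r-\tilde r|\le d$ on $[0,\tau]$, then $\|Y-\tilde Y\|_\infty+\|Y-\tilde Y\|_\En^2\le Cd$ on $[0,\tau]$.
\end{itemize}
\end{Lemma}
\begin{proof}
(i) Comparison gives $|Y|\le B$, and testing with $Y$ bounds $\|Y\|_\En$. Testing with $-\partial_{xx}Y$ in the affine coordinates and transforming back gives
\[
 \frac12\frac d{dt}\|\partial_xY\|_H^2+\nu\|\partial_{xx}Y\|_{L^2(I)}^2
 =\int_I(Y\partial_xY-f)\partial_{xx}Y\,dx-\frac{\dot r}2|\partial_xY(r-)|^2+\frac{\dot\ell}2|\partial_xY(\ell+)|^2 .
\]
Since $\partial_xY$ has a zero in $I$, we have $m^2\le2\|\partial_xY\|_H\|\partial_{xx}Y\|_{L^2(I)}$. By Young's inequality the right hand side is at most
\[
 \tfrac\nu2\|\partial_{xx}Y\|_{L^2(I)}^2+C+C(1+\dot r^2+\dot\ell^2)\|\partial_xY\|_H^2 ,
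\]
and Gronwall's lemma applies.

(ii) The function $\psi(\xi):=2\xi-\xi^{3/2}$ satisfies $\xi\le\psi\le2\xi$, $0\le\psi'\le2$ and $\psi''=-\frac34\xi^{-1/2}$ on $(0,1]$. Put $\gamma:=2|\dot r|+2B+1$ and define $\Lambda$ by
\[
 \dot\Lambda=2\nu^{-2}\gamma^3\Lambda,\qquad\Lambda(0)=B+\|y_0'\|_\infty+\|f\|_\infty .
\]
Then $\Lambda\le C$. For $\xi:=r(t)-x\in(0,1)$ the function $S:=\Lambda(t)\psi(\xi)$ satisfies
\[
 \partial_tS+Y\partial_xS-\nu\partial_{xx}S
 \ge\Lambda\big(2\nu^{-2}\gamma^3\xi+\tfrac34\nu\xi^{-1/2}-\gamma+1\big)\ge\Lambda\ge|f| ,
\]
because one of the first two terms in the bracket is at least $\gamma$. Moreover $S\ge|Y|$ on the parabolic boundary of $\{x\in I(t),\ \xi<1\}$. Hence $|Y|\le2\Lambda\xi$ there, and for $\xi\ge1$ this follows from (i). The left wall is treated in the same way.

(iii) Let $D:=Y-\tilde Y$ and let $d_0$ be the supremum of $|D|$ outside $I\cap\tilde I$. By (ii), $d_0\le Cd$. In $I\cap\tilde I$ we have $\partial_tD+Y\partial_xD+D\partial_x\tilde Y=\nu\partial_{xx}D$. Comparison with $\pm d_0\exp\int_0^t\tilde m$ gives $\|D\|_\infty\le Cd_0$. Now \eqref{equ:Gamma} yields
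\[
 \frac12\frac d{dt}\|D\|_H^2+\nu\|\partial_xD\|_H^2
 =-\frac12\int_\R D^2\partial_x\tilde Y\,dx+\ip{\Gamma-\tilde\Gamma}D
 \le\tilde m\|D\|_H^2+C(1+m+\tilde m)d_0 ,
\]
so that $\|D\|_\En^2\le Cd_0$.
\end{proof}

We now state the limit system. Its unknowns are a state $y^\kappa$ and a continuous flow $\Phi^\kappa:[a,b]\times[0,T]\to\R$, uniformly Lipschitz in $t$:
\begin{equation}\label{equ:free}
\begin{gathered}
 y^\kappa=Y^{I^\kappa},\qquad
 I^\kappa(t)=\big(\ell_\kappa(\Phi^\kappa(\cdot,t)),\,r_\kappa(\Phi^\kappa(\cdot,t))\big),\\
 \partial_t\Phi^\kappa(X,t)=y^\kappa(\Phi^\kappa(X,t),t),\qquad\Phi^\kappa(X,0)=X .
\end{gathered}
\end{equation}

\begin{Theorem}\label{thm:free}
For $0<\kappa<\infty$ and $u\in U_{ad}$ the system \eqref{equ:free} has a unique solution. It is stable in the following sense. Let $I=(\ell,r)$ be of class $M$ on $[0,T]$, and let $\Psi(X,t)$ be bounded, measurable in $X$ and Lipschitz in $t$. Suppose that, for all $X$ and $t$, the quantities
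\[
 |\Psi(X,0)-X|,\quad\int_0^T|\partial_s\Psi-Y^I(\Psi,s)|\,ds,\quad
 |\ell(t)-\ell_\kappa(\Psi(\cdot,t))|,\quad|r(t)-r_\kappa(\Psi(\cdot,t))|
\]
are at most $\omega$. Then, with $C$ depending also on $M$,
\begin{equation}\label{equ:stability}
 \|\Psi-\Phi^\kappa\|_\infty+\|Y^I-y^\kappa\|_\infty+\|Y^I-y^\kappa\|_\En^2\le C\omega .
\end{equation}
\end{Theorem}
\begin{proof}
Let $\mathcal X$ be the set of continuous $\Psi$ with $\Psi(X,0)=X$ which are $B$-Lipschitz in $t$. It is complete in the supremum norm and contains the flow of every solution. By Theorem \ref{thm:walls}, the walls of $\Psi\in\mathcal X$ bound a moving interval $I$ of class $BT^{1/4}$. By Lemma \ref{lem:moving}(i), $Y^I$ has a unique flow $\mathcal T\Psi\in\mathcal X$. From \eqref{equ:wallLip}, Lemma \ref{lem:moving}(iii) and Gronwall's lemma we get
\[
 \|(\mathcal T\Psi-\mathcal T\tilde\Psi)(\cdot,t)\|_\infty\le C\int_0^t\sup_{s'\le s}\|(\Psi-\tilde\Psi)(\cdot,s')\|_\infty\,ds .
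\]
So a power of $\mathcal T$ is a contraction, which proves existence and uniqueness.

For stability let $d(t):=\sup_{s\le t}\|(\Psi-\Phi^\kappa)(\cdot,s)\|_\infty$. On $[0,t]$ the end points of $I$ and $I^\kappa$ differ by at most $d(t)+\omega$, so $|Y^I-y^\kappa|\le C(d(t)+\omega)$ there. Hence
\[
 d(t)\le C\omega+\int_0^t\big(C+\|\partial_xy^\kappa(s)\|_\infty\big)d(s)\,ds .
\]
Gronwall's lemma and Lemma \ref{lem:moving} give \eqref{equ:stability}.
\end{proof}

We complete the family by $y^0:=Y^{(a,b)}$ and by the solution $y^\infty:=y$ of \eqref{equ:state}. For $\kappa\in[0,\infty]$ the limit control problem is
\[
 (\mathcal P^\kappa)\qquad\text{minimise }J(y^\kappa(u),u)\quad\text{over }u\in U_{ad}.
\]
Thus $(\mathcal P^\infty)$ is the problem one intends to solve.

\begin{Lemma}\label{lem:kappa}
The map $\kappa\mapsto y^\kappa$ is continuous on $[0,\infty]$ in the norm $\|\cdot\|_\En$, uniformly in $u\in U_{ad}$. For large $\kappa$,
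\begin{equation}\label{equ:upper}
 \|y^\kappa-y\|_\infty+\|y^\kappa-y\|_\En^2\le\exp\Big(-\frac{\kappa L}{4\nu T}+C\sqrt\kappa\Big).
\end{equation}
\end{Lemma}
\begin{proof}
Let $\kappa'\to\kappa<\infty$. We apply \eqref{equ:stability} with the parameter $\kappa'$ to the interval and the flow of $y^\kappa$. If $\kappa=0$, this flow maps $[a,b]$ homeomorphically onto itself, and \eqref{equ:wallSize} allows $\omega=\sqrt{\kappa'L}$. If $\kappa>0$, the scaling law $r_{\lambda^2\kappa}(\Psi)=\lambda r_\kappa(\Psi/\lambda)$, its analogue for the left wall, \eqref{equ:wallLip} and $|\Phi^\kappa|\le C$ show that $\omega\to0$ uniformly in $u$.

Let $y_0$ and $\chi_c$ be supported in $[-R,R]$. For every $\lambda>0$, comparison gives
\begin{equation}\label{equ:tail}
 |y(x,t)|\le B\exp\big(\lambda(R-|x|)+(\nu\lambda^2+B\lambda)t\big),\qquad|x|\ge R .
\end{equation}
Outside $I^\kappa(t)$ we have $|x|\ge\sqrt{\kappa L}-C$ by \eqref{equ:wallSize}. With $\lambda=\sqrt{\kappa L}/(2\nu T)$, the supremum $d_0$ of $|y|$ outside $I^\kappa$ obeys a bound of the form \eqref{equ:upper}. It remains to repeat the proof of Lemma \ref{lem:moving}(iii) with $Y=y$, $\Gamma=0$ and $\tilde Y=y^\kappa$.
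\end{proof}

\section{Approximation by Gaussian Particles}
In this section $x_1<\dots<x_N$ are arbitrary real points and functions may be complex valued. Let $V_h$ be the span of the $\delta_\eps(\cdot-x_i)$ and $P$ the orthogonal projection of $H$ onto $V_h$. Let $w$ and $\Omega$ belong to the measure
\[
 \mu=\pi\eps^2\sum_{i=1}^N\dirac{x_i}.
\]
For $\phi\in H$ the function $G\phi:=\phi*\delta_\eps$ is entire. Up to normalisation $G$ is the Bargmann transform \cite{Bargmann}. It is a unitary map from $H$ onto the space $\Fock$ of entire functions with
\[
 \|F\|_\Fock^2:=\frac{\sqrt{2/\pi}}{\eps}\int_\CC|F(z)|^2e^{-2\eta^2/\eps^2}\,dx\,d\eta<\infty .
\]
We use the same norm for functions which are not entire. Note that $\phi\perp V_h$ if and only if $G\phi$ vanishes at all $x_i$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{equ:pointwise}
 |G\phi(z)|\le n_\eps e^{\eta^2/\eps^2}\|\phi\|_H,\qquad n_\eps:=\|\delta_\eps\|_H=(2\pi\eps^2)^{-1/4}.
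\end{equation}

The following theorem shows that a Gaussian centred inside $\Omega$ almost belongs to $V_h$, while one centred outside is almost orthogonal to it.

\begin{Theorem}\label{thm:local}
Let $x_0\in\R$ and $s:=\dist(x_0,\Omega)$. Then
\begin{align}
 \|(1-P)\delta_\eps(\cdot-x_0)\|_H&\le n_\eps\exp(-2w(x_0)/\eps^2),\label{equ:inside}\\
 \|P\delta_\eps(\cdot-x_0)\|_H&\le Cn_\eps\exp(-s^2/(8\eps^2)),\label{equ:outside}
\end{align}
where $C$ is an absolute constant.
\end{Theorem}
\begin{proof}
Let $\phi\perp V_h$ with $\|\phi\|_H=1$, and set $v:=\frac12\eta^2-\frac12\eps^2\log(|G\phi|/n_\eps)$. Then $v\ge0$ by \eqref{equ:pointwise}, and $\Delta v\le1-\mu$ because $G\phi(x_i)=0$. So $v$ is admissible and $v(x_0)\ge w(x_0)$. Taking the supremum of $|G\phi(x_0)|$ over $\phi$ gives \eqref{equ:inside}.

For \eqref{equ:outside} we may assume $s\ge\eps$. The function $F_0:=G\delta_\eps(\cdot-x_0)$ satisfies
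\[
 |F_0(z)|^2e^{-2\eta^2/\eps^2}=(2\pi\eps^2)^{-1}e^{-|z-x_0|^2/\eps^2},
 \qquad
 \|F_0\one_{\{|z-x_0|>s/2\}}\|_\Fock=n_\eps e^{-s^2/(8\eps^2)} .
\]
Choose a smooth cut-off $0\le\zeta\le1$ with compact support in the disc $|z-x_0|<s$, such that $\zeta=1$ for $|z-x_0|\le s/2$ and $|\bar\partial\zeta|\le C/s$. The weight $\psi:=(2\eta^2-4w)/\eps^2$ is subharmonic, and it equals $2\eta^2/\eps^2$ on that disc.

H\"ormander's theorem \cite[Section 2.2]{Hormander} states that, if $\psi_1$ is subharmonic on $\CC$ and $\Delta\psi_1\ge4\lambda$ with $\lambda>0$ continuous, then $\bar\partial\xi=g$ has a solution with $\int|\xi|^2e^{-\psi_1}\le\int\lambda^{-1}|g|^2e^{-\psi_1}$, whenever the right hand side is finite. We apply it to $g=F_0\bar\partial\zeta$ and $\psi_1=\psi+\gamma|z|^2$, $\gamma>0$, where we can choose $\lambda\ge\eps^{-2}$ on $\supp\zeta$. A weak limit as $\gamma\to0$ is a solution with
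\[
 \int_\CC|\xi|^2e^{-\psi}\le\eps^2\int_\CC|F_0\bar\partial\zeta|^2e^{-2\eta^2/\eps^2}.
\]
Near $x_i$ the function $\xi$ is holomorphic and $e^{-\psi}$ is comparable to $|z-x_i|^{-2}$, so $\xi(x_i)=0$. Thus $F:=\zeta F_0-\xi$ is entire and vanishes at all $x_i$. Since $\psi\le2\eta^2/\eps^2$, we conclude that $F\in\Fock$ and
\[
 \|P\delta_\eps(\cdot-x_0)\|_H\le\|F_0-F\|_\Fock\le\|(1-\zeta)F_0\|_\Fock+\|\xi\|_\Fock
 \le(1+C\eps/s)\,n_\eps e^{-s^2/(8\eps^2)} .\qedhere
\]
\end{proof}

The coefficients of a function in $V_h$ can be far larger than its norm. Nevertheless, differentiating the function or moving a centre costs only a polynomial factor.

\begin{Lemma}\label{lem:inverse}
For $g=\sum_j\alpha_j\delta_\eps(\cdot-x_j)$, $k=1,2$ and every $i$,
\[
 \|g^{(k)}\|_H\le C(\sqrt N/\eps)^k\|g\|_H,\qquad
 \|(1-P)\alpha_i\delta_\eps'(\cdot-x_i)\|_H\le3\eps^{-1}\|g\|_H .
\]
\end{Lemma}
\begin{proof}
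The first estimate is the $L^2$ case of Erd\'elyi's Bernstein inequality \cite{Erdelyi}, rescaled; its constant is absolute. For the second, let $\phi\perp V_h$ with $\|\phi\|_H=1$, and set $F:=G\phi$ and $F_i:=F/(z-x_i)$. Outside the disc $|z-x_i|<\eps$ we have $|F_i|\le|F|/\eps$. Inside it, $|F_i|\le e\,n_\eps/\eps$ by \eqref{equ:pointwise} and the maximum principle. Hence $\|F_i\|_\Fock^2\le(1+e^2)/\eps^2\le9/\eps^2$. As $F_i(x_j)=0$ for $j\ne i$,
\[
 \Big|\int_\R\phi\,\alpha_i\delta_\eps'(\cdot-x_i)\Big|=|\alpha_iF'(x_i)|
 =\Big|\sum_j\alpha_jF_i(x_j)\Big|=\Big|\int_\R g\,G^{-1}F_i\Big|\le\frac3\eps\|g\|_H .\qedhere
\]
\end{proof}

\section{Discretisation of the Optimal Control Problem}
We return to Definition \ref{def:scheme} and consider
\[
 (\mathcal P_h)\qquad\text{minimise }J(y_h(u),u)\quad\text{over }u\in U_{ad}.
\]
First we check that this problem is well defined.

\begin{Lemma}\label{lem:discrete}
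The particle solution exists and is unique on $[0,T]$, the particles keep their order, and $(\mathcal P_h)$ has a solution. Moreover,
\[
 \|y_h\|_\En+\|y_h\|_{L^4(L^\infty)}+\max_i\|\Phi_i\|_\infty\le C,
\]
and $\|R_h\|_{L^\infty(H)}\le Ch^{-3}$ if $h\le\eps\le1$.
\end{Lemma}
\begin{proof}
While the particles are distinct, the Gram matrix is invertible and the scheme is an ordinary differential equation, smooth in $(\alpha,\Phi,u)$. From $\ip{R_h}{y_h}=0$ we get
\[
 \tfrac12\tfrac d{dt}\|y_h\|_H^2+\nu\|\partial_xy_h\|_H^2=\ip f{y_h}.
\]
With $\|y_h\|_\infty^2\le\|y_h\|_H\|\partial_xy_h\|_H$ this gives the first bound. For fixed $N$ and $\eps$, Lemma \ref{lem:inverse} bounds $\|\partial_xy_h\|_\infty$, so the distances between particles decay at most exponentially. Hence the Gram matrix stays uniformly invertible, $\alpha$ stays bounded, and the solution is global. It depends continuously on $u\in C^0[0,T]$. As $H^1(0,T)$ embeds compactly into $C^0[0,T]$, the direct method yields a minimiser.

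Finally, $R_h=(1-P)R_h$ and $(1-P)\partial_ty_h=-\sum_i\dot\Phi_i(1-P)\alpha_i\delta_\eps'(\cdot-\Phi_i)$. Since $\sqrt N/\eps\le Ch^{-3/2}$, Lemma \ref{lem:inverse} gives $\|y_h\|_\infty\le Ch^{-3/4}$ and
\[
 \|R_h\|_H\le C\big(N\eps^{-1}\|y_h\|_\infty+h^{-3/2}\|y_h\|_\infty+h^{-3}+1\big)\le Ch^{-3}.\qedhere
\]
\end{proof}

The following estimate is our main result. Its constants do not depend on the ratio $\eps^2/h$.

\begin{Theorem}\label{thm:main}
There are constants $K,C\ge1$ with the following property. Let $h\le\frac13$,
\begin{equation}\label{equ:range}
 Kh\sqrt{|\log h|}\le\eps\le\frac1{K\sqrt{|\log h|}},
\end{equation}
and set $\kappa:=\eps^2/h$ and $\theta:=4\eps\sqrt{|\log h|}$. Then, for all $u\in U_{ad}$,
\[
 \|y_h-y^\kappa\|_\En^2+\|y_h-y^\kappa\|_{L^2(L^\infty)}+\max_{i,t}|\Phi_i(t)-\Phi^\kappa(X_i,t)|\le C\sqrt\theta .
\]
\end{Theorem}
\begin{proof}
Let $\Psi_h(X,t):=\Phi_i(t)$ on the cell of length $h$ centred at $X_i$. The image of $\pi\kappa\,dX$ under $\Psi_h(\cdot,t)$ is $\pi\eps^2\sum_i\dirac{\Phi_i(t)}$, the measure of Section 3. Let $w$ be its smallest admissible function and $\ell_h(t)$, $r_h(t)$ its walls. By \eqref{equ:wallLip}, the walls are Lipschitz and $|\dot\ell_h|,|\dot r_h|\le\|y_h(t)\|_\infty$. So their speeds are bounded in $L^4(0,T)$ by a constant $M$ depending only on the data.

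The main difficulty is to exclude gaps between the particles, since a gap could split the quadrature domain and create further walls. We use a continuation argument. Note that $h\le\eps\le\theta\le4/K$. Let $k:=\lceil\theta/h\rceil$. Then $kh\le2\theta$, and $k<N$ if $K\ge12/L$. For a constant $A\ge4$ to be fixed below, let $\tau\in(0,T]$ be maximal such that
\begin{equation}\label{equ:gap}
 \Phi_{i+k}-\Phi_i\le A\theta\quad\text{on }[0,\tau],\qquad1\le i\le N-k .
\end{equation}
We require $K\ge16(A+2)^2+4$. The constants $C$ below do not depend on $A$, $K$ or $\tau$.

\emph{Step 1: the comparison solution.} Let $t\le\tau$ and $x\in[\Phi_1-2\theta,\Phi_N+2\theta]$. At least $k$ particles lie within distance $(A+2)\theta$ of $x$. By \eqref{equ:range}, $\eps^2/h\ge K\theta/4$. So Lemma \ref{lem:w}(iii) gives
\[
 w(x)\ge\tfrac12\eps^2k-2(A+2)^2\theta^2\ge\big(\tfrac K8-2(A+2)^2\big)\theta^2\ge\tfrac12\theta^2 .
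\]
Therefore $I:=(\ell_h+\theta,r_h-\theta)$ contains $[\Phi_1-\theta,\Phi_N+\theta]$, and it is a moving interval of class $M$ on $[0,\tau]$. By Lemma \ref{lem:w}(ii), the bound $w\ge\frac12\theta^2$ holds on all of $I$. Now \eqref{equ:inside} yields
\begin{equation}\label{equ:in}
 \|(1-P)\delta_\eps(\cdot-x)\|_H\le h^{-1/2}h^{16},\qquad x\in I .
\end{equation}
We set
\[
 Y:=Y^I,\qquad Z:=GY,\qquad e_h:=y_h-Z .
\]
Let $x\notin(\ell_h-\theta,r_h+\theta)$. Then $|Gy_h(x)|\le Ch^{-1/2}h^2$ by \eqref{equ:outside}. Also $|GZ(x)|=|Y*\delta_{\sqrt2\eps}(x)|\le Be^{-2\theta^2/\eps^2}$. Hence $|Ge_h(x)|\le Ch$. Every point outside $I$ is within $2\theta$ of such an $x$, so
\begin{equation}\label{equ:out}
 |Ge_h|\le Ch+\sqrt{2\theta}\,\|\partial_xe_h\|_H\qquad\text{on }\R\setminus I .
\end{equation}

\emph{Step 2: the energy estimate.} We apply $G$ to \eqref{equ:Gamma}, subtract the result from the definition of $R_h$, and test with $e_h$:
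\[
 \frac12\frac d{dt}\|e_h\|_H^2+\nu\|\partial_xe_h\|_H^2
 =\ip{R_h}{e_h}-\ip\Gamma{Ge_h}+\ip f{e_h-Ge_h}+\frac12\ip{y_h^2-G(Y^2)}{\partial_xe_h}.
\]
By \eqref{equ:wallSize} the length of $I$ is at most $Ch^{-1/2}$. Since $R_h\perp V_h$, Lemma \ref{lem:discrete} and \eqref{equ:in} give
\[
 |\ip{R_h}{e_h}|=\Big|\int_IY(x)\ip{R_h}{(1-P)\delta_\eps(\cdot-x)}\,dx\Big|\le Ch^{12}.
\]
By \eqref{equ:out},
\[
 |\ip\Gamma{Ge_h}|\le C(1+m)\big(h+\sqrt\theta\,\|\partial_xe_h\|_H\big).
\]
The inequality $\|\phi-G\phi\|_H\le\eps\|\phi'\|_H$ bounds the third term by $C\eps\|\partial_xe_h\|_H$. With Lemma \ref{lem:moving}(i) it also gives $\|Z^2-G(Y^2)\|_H\le C\eps$. As $\ip{e_h^2}{\partial_xe_h}=0$, the last term equals
\[
 \ip{Ze_h}{\partial_xe_h}+\tfrac12\ip{Z^2-G(Y^2)}{\partial_xe_h}\le(B\|e_h\|_H+C\eps)\|\partial_xe_h\|_H .
\]
Young's inequality now leads to
\[
 \frac d{dt}\|e_h\|_H^2+\nu\|\partial_xe_h\|_H^2\le C\|e_h\|_H^2+C\theta(1+m^2).
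\]
Moreover, $e_h(0)=P(y_0-Gy_0)-(1-P)Gy_0$ has norm at most $C\eps$ by \eqref{equ:in}. By Gronwall's lemma,
\begin{equation}\label{equ:energy}
 \sup_{t\le\tau}\|e_h(t)\|_H^2+\int_0^\tau\|e_h\|_V^2\,dt\le C\theta .
\end{equation}

\emph{Step 3: no gap opens.} The distance $g:=\Phi_{i+k}-\Phi_i$ is positive, and $g(0)\le2\theta$. From $y_h=Z+e_h$ and $|\partial_xZ|\le m$ we obtain
\[
 \dot g\le mg+\|\partial_xe_h\|_H\sqrt g .
\]
Gronwall's lemma for $\sqrt g$ and \eqref{equ:energy} give $g\le C_*\theta$ on $[0,\tau]$, where $C_*$ depends only on the data. We fix $A:=\max(4,2C_*)$, and then $K$. Since \eqref{equ:gap} is now strict at time $\tau$, maximality forces $\tau=T$.

\emph{Step 4: conclusion.} The function $\partial_xY$ jumps only at the two walls, so
\[
 \|\partial_xY(\cdot+s)-\partial_xY\|_H^2\le s^2\|\partial_{xx}Y\|_{L^2(I)}^2+2|s|m^2 .
\]
Averaging against $\delta_\eps(s)$ and using Lemma \ref{lem:moving}(i) gives $\|Z-Y\|_\En^2\le C\eps$. With \eqref{equ:energy} and $V\hookrightarrow L^\infty$ we get
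\[
 \|y_h-Y\|_\En+\|y_h-Y\|_{L^2(L^\infty)}\le C\sqrt\theta .
\]
Since $\partial_t\Psi_h=y_h(\Psi_h,t)$, the pair $(I,\Psi_h)$ satisfies the assumptions of Theorem \ref{thm:free} with $\omega=C\sqrt\theta$. The assertion follows from \eqref{equ:stability}.
\end{proof}

\begin{remark}
The proof applies to any initial value $y_h(0)\in V_h(0)$ with $\|y_h(0)-y_0\|_H^2\le C\theta$. It uses only $\chi_c\in L^1\cap L^\infty$, so Theorem \ref{thm:main} also covers the Gaussian profile $\chi_c$ in the experiments of \cite{MP}. We do not claim that the rate is optimal.
\end{remark}

Finally, we identify the limits of the discrete optimal controls. We consider sequences of parameters with
\begin{equation}\label{equ:sequence}
 h\to0,\qquad\eps\sqrt{|\log h|}\to0,\qquad\frac h\eps\sqrt{|\log h|}\to0 .
\end{equation}
This includes $\eps=ch^\beta$ for all $c>0$ and $0<\beta<1$.

\begin{Theorem}\label{thm:control}
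Assume \eqref{equ:sequence} and $\eps^2/h\to\kappa\in[0,\infty]$. Then $\|y_h(u)-y^\kappa(u)\|_\En\to0$ uniformly in $u\in U_{ad}$. The problem $(\mathcal P^\kappa)$ has a solution, and its optimal value is the limit of the optimal values of $(\mathcal P_h)$. Every sequence of solutions $u_h$ of $(\mathcal P_h)$ has a subsequence which converges strongly in $H^1(0,T)$ to a solution of $(\mathcal P^\kappa)$.
\end{Theorem}
\begin{proof}
The first claim follows from Theorem \ref{thm:main} and Lemma \ref{lem:kappa}. All states are continuous in time with values in $H$, and uniformly bounded there. So the tracking terms converge uniformly on $U_{ad}$, and the infima converge. The limiting tracking term is continuous with respect to $u\in C^0[0,T]$, as a uniform limit of such functions.

Comparison with the constant control $u_l$ bounds $u_h$ in $H^1(0,T)$. A subsequence converges weakly in $H^1(0,T)$ and uniformly to some $\bar u\in U_{ad}$. Along it the tracking terms converge, and so
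\[
 J(y^\kappa(\bar u),\bar u)\le\lim J(y_h(u_h),u_h)=\inf_{u\in U_{ad}}J(y^\kappa(u),u).
\]
Thus $\bar u$ is optimal and equality holds. This forces $\|u_h\|_{H^1}\to\|\bar u\|_{H^1}$, and the convergence is strong.
\end{proof}

\section{Explicit Results}
In this section we quantify the effect of the walls. We start with their initial position, which we compute by means of a Schwarz function, cf.\ \cite{Davis}.

\begin{Theorem}\label{thm:explicit}
For $0<\kappa<\infty$ we have
\[
 I^\kappa(0)=(a-d_\kappa,\,b+d_\kappa),\qquad d_\kappa=\kappa\log\Big(1+\sqrt{1-e^{-L/\kappa}}\Big).
\]
\end{Theorem}
\begin{proof}
We may assume $b=-a=L/2$. Let $\mu:=\pi\kappa\,dx|_{[a,b]}$ and $q:=\tanh(L/(4\kappa))$. The function $\zeta(z):=\tanh(z/(2\kappa))$ maps the strip $|\eta|<\pi\kappa/2$ conformally onto the unit disc, and $[a,b]$ onto $[-q,q]$. Within this strip define
\[
 Q:=\{|\zeta|^2<q\}=\{\cosh(x/\kappa)<e^{L/(2\kappa)}\cos(\eta/\kappa)\},\qquad
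 S:=\kappa\log\frac{\zeta+q}{\zeta-q},
\]
with the principal branch. The function $S$ is holomorphic off $[a,b]$, with logarithmic singularities at $a$ and $b$. Its imaginary part is $-\pi\kappa$ on the upper side of $(a,b)$ and $\pi\kappa$ on the lower side. On $\partial Q$ we have $\bar\zeta=q/\zeta$, hence $S=\bar z$. It follows that
\[
 \bar\partial\big((\bar z-S)\one_Q\big)=\one_Q-\mu .
\]
In particular $Q$ has area $\mu(\R)$. By Liouville's theorem, $v:=E*(\mu-\one_Q)$ satisfies $4\partial_zv=(\bar z-S)\one_Q$, so $v=0$ outside $Q$.

In the upper half of $Q$ the function $\partial_\eta v=\frac12(\eta+\im S)$ is bounded and harmonic, with nonpositive boundary values except at two points. Hence it is nonpositive, and $v\ge0$ by symmetry. So $v$ is admissible and $\Omega\subset Q$. As the areas agree, the two open sets have the same closure. The right wall therefore solves $\cosh(r/\kappa)=e^{L/(2\kappa)}$, which is the assertion.
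\end{proof}

For $\eps=h^{1/2}$ the walls thus start less than $\log2\approx0.69$ away from the seeded interval, however small $h$ is. Next we show that they change the solution, and that the exponent in \eqref{equ:upper} is exact.

\begin{Theorem}\label{thm:defect}
Let $y_0\ge0$ and $f\ge0$, not both identically zero. Then $y^\kappa\ne y$ for every finite $\kappa$. Under \eqref{equ:sequence}, $\|y_h-y\|_\En\to0$ holds if and only if $\eps^2/h\to\infty$. If $y_0\not\equiv0$, then
\[
 \log\|y^\kappa-y\|_\infty=-\frac{\kappa L}{4\nu T}+O(\sqrt\kappa)\qquad\text{as }\kappa\to\infty .
\]
\end{Theorem}
\begin{proof}
We have $y\ge0$, and $\int_\R y\,dx\le C$ by \eqref{equ:tail}. So the Cole--Hopf function $\phi:=\exp\big(\frac1{2\nu}\int_x^\infty y\big)$ satisfies $1\le\phi\le C$. A direct computation gives
\[
 (\partial_t-\nu\partial_{xx})(y\phi)=\phi\Big(f+\frac y{2\nu}\int_x^\infty f\Big)\ge f .
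\]
By Duhamel's formula,
\begin{equation}\label{equ:lower}
 Cy(T)\ge e^{\nu T\partial_{xx}}y_0+\int_0^Te^{\nu(T-t)\partial_{xx}}f(t)\,dt>0\qquad\text{on }\R .
\end{equation}
For finite $\kappa$, however, $y^\kappa(T)$ has compact support. The equivalence now follows from Theorem \ref{thm:control}, applied to subsequences along which $\eps^2/h$ converges in $[0,\infty]$.

If $y_0\not\equiv0$, then \eqref{equ:lower} gives $y(x,T)\ge c\exp(-(|x|+C)^2/(4\nu T))$. At the right wall we have $y^\kappa=0$ and $|x|\le\sqrt{\kappa L}+C$. This gives the lower bound which matches \eqref{equ:upper}.
\end{proof}

The walls can also lead the optimisation to a wrong control.

\begin{Theorem}
Assume \eqref{equ:sequence} and $\eps^2/h\to\kappa<\infty$. Let $y_0=0$, $u_l=0<u_u$ and $0\le\chi_c\not\equiv0$. Let $0\le y_d\not\equiv0$ be supported to the right of $b+BT+\sqrt{\kappa L}$. Then the solutions of $(\mathcal P_h)$ converge to $0$ in $H^1(0,T)$, but $0$ is not even a local minimiser of $(\mathcal P^\infty)$.
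\end{Theorem}
\begin{proof}
By \eqref{equ:wallSize}, $y^\kappa(T)$ is orthogonal to $y_d$ for every control. So $u=0$ is the only solution of $(\mathcal P^\kappa)$, and Theorem \ref{thm:control} applies. For the constant control $u=s\in(0,u_u]$, the energy estimate gives $\|y(T)\|_H\le Cs$, and \eqref{equ:lower} gives $\ip{y(T)}{y_d}\ge cs$. Hence $J(y(u),u)\le J(0,0)-cs+Cs^2$.
\end{proof}

\section{Conclusion}
The Gaussian particle method imposes a Dirichlet condition at the tips of the quadrature domain of its particles. The ratio $\kappa=\eps^2/h$ selects one member of a continuous family of well-posed state equations, which leads from the seeded interval to the whole line. The discrete states converge to that member, and the discrete optimal controls accumulate at its optimal controls. For nonnegative data the walls cause an error of about $\exp(-N\eps^2/(4\nu T))$. It can be too small to notice when the seeded interval is long, but refinement at fixed $\kappa$ does not remove it.

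All results concern exact arithmetic, exact time integration and exact minimisers of $(\mathcal P_h)$; no numerical experiments were made. A regularised inversion of the ill-conditioned Gram matrix, as in \cite{AHP}, defines a different scheme, which is not treated here.

\begin{thebibliography}{99}
\bibitem{AHP} B.~Adcock, D.~Huybrechs and C.~Piret. Stable and accurate least squares radial basis function approximations on bounded domains. arXiv:2211.12598.
\bibitem{Ascensi} G.~Ascensi. On approximations by shifts of the Gaussian function. arXiv:0812.0476.
\bibitem{Bargmann} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.}, 14:187--214, 1961.
\bibitem{Berman} R.~Berman. Bergman kernels and equilibrium measures for ample line bundles. arXiv:0704.1640.
\bibitem{CB} C.~Calcaterra and A.~Boldt. Approximating with Gaussians. arXiv:0805.3795.
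\bibitem{CT} M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}, 78:385--390, 1980.
\bibitem{Davis} P.~J. Davis. \emph{The Schwarz Function and its Applications}. Mathematical Association of America, 1974.
\bibitem{Erdelyi} T.~Erd\'elyi. Bernstein-type inequalities for linear combinations of shifted Gaussians. \emph{Bull. London Math. Soc.}, 38:124--138, 2006.
\bibitem{GSj} S.~J. Gardiner and T.~Sj\"odin. Partial balayage and the exterior inverse problem of potential theory. In \emph{Potential Theory and Stochastics in Albac}. Theta, Bucharest, 2009.
\bibitem{GS} B.~Gustafsson and M.~Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. \emph{Nonlinear Anal.}, 22:1221--1245, 1994.
\bibitem{HM} H.~Hedenmalm and N.~Makarov. Coulomb gas ensembles and Laplacian growth. arXiv:1106.2971.
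\bibitem{HW} H.~Hedenmalm and A.~Wennman. Off-spectral analysis of Bergman kernels. arXiv:1805.00854.
\bibitem{Hormander} L.~H\"ormander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. \emph{Acta Math.}, 113:89--152, 1965.
\bibitem{LRY} E.~H. Lieb, N.~Rougerie and J.~Yngvason. Local incompressibility estimates for the Laughlin phase. \emph{Comm. Math. Phys.}, 365:431--470, 2019.
\bibitem{MP} J.~Marburger and R.~Pinnau. Optimal control for Burgers equation using particle methods. arXiv:1309.7619.
\bibitem{PD} R.~B. Platte and T.~A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. \emph{SIAM J. Numer. Anal.}, 43:750--766, 2005.
\bibitem{Raviart} P.-A. Raviart. An analysis of particle methods. In \emph{Numerical Methods in Fluid Dynamics}, Lecture Notes in Math. 1127. Springer, 1985.
\bibitem{RS} J.~Ross and M.~Singer. Asymptotics of partial density functions for divisors. arXiv:1312.1145.
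\bibitem{Sakai} M.~Sakai. \emph{Quadrature Domains}. Lecture Notes in Math. 934. Springer, 1982.
\end{thebibliography}

\end{document}
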